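\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\te}{\tilde\epsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}
\title[The Wilcoxon Change-Point Test for Linear Processes]
{A Necessary and Sufficient Condition for the Validity of the Wilcoxon
Change-Point Test for Linear Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which innovation distributions the Wilcoxon change-point test can tolerate. For linear processes with nonnegative decreasing coefficients and a continuous marginal distribution, we determine the long-run variance of the ranks up to an absolute constant factor. No moments and no density are assumed. The test statistic has its usual limit if this variance is finite, and it diverges otherwise. For positively correlated AR(1) noise, the exact condition is a finite second logarithmic moment.
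\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
A single wild observation has little effect on a rank test. In a time series, however, a wild innovation enters many observations and moves many ranks. Dehling, Fried, Garcia and Wendler (2015) derived the null distribution of the Wilcoxon change-point test for functionals of mixing processes. In their simulations, it is more powerful than the CUSUM test for AR(1) noise with $t_3$ innovations. Their theorem requires a finite mean and a bounded density, although an increasing transformation of the data can destroy both properties without changing the test. This raises the question of which innovations the test can really tolerate.

We answer this question for linear processes $X_t=\sum_{j\geq0}a_j\epsilon_{t-j}$ with a continuous marginal distribution and nonnegative, eventually nonincreasing coefficients. The test is based on the two-sample U-statistic process
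\begin{equation}\label{eq:T}
 T_n(\lambda)=\frac1{n^{3/2}}\sum_{i=1}^{[n\lambda]}\sum_{j=[n\lambda]+1}^n
 \Big(1_{\{X_i<X_j\}}-\frac12\Big),\quad 0\leq\lambda\leq1.
\end{equation}
We measure the total displacement of ranks caused by one innovation, and show that $T_n$ converges to a multiple of the Brownian bridge if and only if this displacement is square integrable. For $a_j=\rho^j$ the condition reads $E(\log^+|\epsilon_0|)^2<\infty$. For $a_j\asymp j^{-\beta}$ with $\beta>1$ it reads $E|\epsilon_0|^{2/\beta}<\infty$. In both cases the innovations may be discrete and their tails irregular. The condition can also fail for bounded data to which the CUSUM test applies, so ranking can create long memory. Our sufficient condition allows coefficients of either sign.

For independent data, the limit of \eqref{eq:T} is contained in Cs\"org\H{o} and Horv\'ath (1988). The Mann--Whitney statistic was treated by Dewan and Prakasa Rao (2003) for associated samples, and by Dedecker and Sauli\`ere (2017) under summable dependence coefficients, also for adjacent samples. The latter authors show by examples that their rate cannot be relaxed in general, which does not decide the matter for a given process. Hsing and Wu (2004) proved central limit theorems for one-sample U-statistics of geometrically moment-contracting processes, and of linear processes with finite variance, under regularity conditions on the distributions. For partial sums of functionals of linear processes with $a_j\asymp j^{-\beta}$ and tail index $\alpha$, the boundary $\alpha\beta=2$ is known from Hsing (1999), Surgailis (2002), Pipiras and Taqqu (2003) and Honda (2009). Xiong, Xu and Yu (2025) treat the boundary itself, for regularly varying coefficients and innovations in a stable domain of attraction whose characteristic function decays polynomially. The idea of adding up the effects of one innovation over all lags comes from this line of work. We know of no earlier criterion that is necessary and sufficient for arbitrary innovations.

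Our proofs use no smoothness. They rest on the fact that the difference of two independent copies of a random variable is, up to a factor $3$, most concentrated at the origin.

\section{Definitions and Main Results}
Let $(\epsilon_s)_{s\in\Z}$ be i.i.d., let $(a_j)_{j\geq0}$ be real numbers, and put
\[
 X_t=\sum_{j=0}^\infty a_j\epsilon_{t-j}.
\]
We assume throughout that the series converges almost surely and that the distribution function $F$ of $X_0$ is continuous. In particular, $a_j\to0$. A prime indicates an independent copy, and we write $\te_s=\epsilon_s-\epsilon_s'$ and $\te=\te_0$.

\begin{definition}
(i) For $x\in\R$, let
\[
 H(x)=P(|X_0-X_0'|\leq|x|),\qquad N_a(x)=\sum_{j=0}^\infty H(a_jx),\qquad
 V_a=E\,N_a(\te)^2.
\]
We call $N_a$ the rank displacement function.
\\[1mm]
(ii) We define $N_b$ and $V_b$ in the same way from the envelope $b_j=\max_{i\geq j}|a_i|$.
\\[1mm]
(iii) The coefficients are called regular if all $a_j\geq0$ and $b_j=O(a_j)$ as $j\to\infty$.
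\end{definition}

The name is explained by the identity $EF(X_0+x)-EF(X_0)=H(x)/2$, $x\geq0$. Adding $a_jx$ to $X_j$ for all $j\geq0$ moves the normalized ranks $F(X_j)$ by an expected total of $N_a(x)/2$. We always have $V_a\leq V_b$. For regular coefficients, $V_a$ and $V_b$ are finite together, by Lemma~\ref{lem:H}(ii) below.

Our first theorem concerns the long-run variance
\[
 \sigma_1^2=\sum_{k\in\Z}\Cov(F(X_0),F(X_k)).
\]
If all $a_j\geq0$, the terms of this series are nonnegative by Lemma~\ref{lem:EPW}, so that $\sigma_1^2\in[1/12,\infty]$.

\begin{theorem}\label{th:var}
There is an absolute constant $C$ such that
\[
 \sum_{k\in\Z}|\Cov(F(X_0),F(X_k))|\leq C\,V_b,
\]
and such that $\sigma_1^2\geq V_a/C$ whenever all $a_j\geq0$. In particular, if $a_0\geq a_1\geq\ldots\geq0$, then
\[
 C^{-1}\,V_a\leq\sigma_1^2\leq C\,V_a .
\]
\end{theorem}

The same quantities decide whether the functional limit theorem holds.

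\begin{theorem}\label{th:limit}
(i) If $V_b<\infty$, then $T_n$ converges in distribution in $D[0,1]$ to $\sigma_1W^{(0)}$, where $W^{(0)}$ is a standard Brownian bridge.
\\[1mm]
(ii) If all $a_j\geq0$ and $V_a=\infty$, then $|T_n(1/2)-t_n|\to\infty$ in probability for every sequence of constants $(t_n)$.

Hence, for regular coefficients, the following statements are equivalent: $T_n$ converges to a multiple of the Brownian bridge; $\sup_\lambda|T_n(\lambda)|$ is bounded in probability; $\sigma_1^2<\infty$; $V_a<\infty$.
\end{theorem}

\begin{remark}\label{rem:main}{\rm
(i) If $F$ has a square integrable density $f$, then $X_0-X_0'$ has a continuous density, which attains its maximum $\int f^2$ at the origin. Thus $H(x)\asymp\min(|x|,1)$, and $V_a<\infty$ is equivalent to
\[
 E\Big(\sum_{j=0}^\infty\min(|a_j\te|,1)\Big)^2<\infty .
\]
(ii) In that case, $V_b<\infty$ as soon as $E|\epsilon_0|<\infty$ and $\sum\sqrt{b_j}<\infty$. The $k$-th approximation constant of $X_t$, as a functional of the innovations, is at least $b_{k+1}E|\epsilon_0-E\epsilon_0|$. So the hypotheses of Dehling, Fried, Garcia and Wendler (2015), applied to this representation, imply ours.
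\\[1mm]
(iii) The lower bound in Theorem~\ref{th:var} uses only the projections of $\sum_tF(X_t)$ onto single innovations. For nonincreasing coefficients, these projections thus carry a fixed share of the long-run variance. Gotsman and Linial (1994) found a related property of a single Boolean threshold function.
\\[1mm]
(iv) For coefficients that are not regular, we do not claim that $V_b<\infty$ is necessary. The envelope $(b_j)$ also appears in Hsing and Wu (2004).
}\end{remark}

\section{Application to Change Point Problems}
The test of Dehling, Fried, Garcia and Wendler (2015) rejects the hypothesis of no change if $\sup_\lambda|T_n(\lambda)|>q_\alpha\hat\sigma_1$. Here $q_\alpha$ is the upper $\alpha$-quantile of $\sup|W^{(0)}|$, and
\[
 \hat\sigma_1=\sqrt{\frac\pi2}\,\frac1{[n/l]\sqrt l}\sum_{u=1}^{[n/l]}
 \Big|\sum_{j=(u-1)l+1}^{ul}F_n(X_j)-\frac ln\sum_{j=1}^nF_n(X_j)\Big|,
\]
where $F_n$ is the empirical distribution function. We consider deterministic block lengths $l=l_n$ with
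\begin{equation}\label{eq:l}
 l_n\to\infty,\qquad l_n/n\to0 .
\end{equation}

\begin{theorem}\label{th:test}
(i) If $V_b<\infty$ and \eqref{eq:l} holds, then $\hat\sigma_1\to\sigma_1$ in probability. Thus the test has asymptotic level $\alpha$, provided that $\sigma_1>0$.
\\[1mm]
(ii) If all $a_j\geq0$ and $V_a=\infty$, there are block lengths satisfying \eqref{eq:l} for which the probability of a false rejection tends to $1$.
\end{theorem}

The function $H$ also determines which level shifts can be detected.

\begin{theorem}\label{th:power}
(i) Let $V_b<\infty$ and $0<\tau<1$, and let $\mu_n>0$ satisfy $\sqrt n\,H(\mu_n)\to2c<\infty$. Then the process \eqref{eq:T}, computed from the data $X_i+\mu_n1_{\{i>[n\tau]\}}$, converges in distribution to
\[
 \sigma_1W^{(0)}(\lambda)+c\,\min(\lambda,\tau)(1-\max(\lambda,\tau)),\quad0\leq\lambda\leq1.
\]
(ii) Let $a_0\geq a_1\geq\ldots\geq0$, let $\sigma_2^2=\Var(\epsilon_0)(\sum_ja_j)^2$ be finite, and let $F$ have a square integrable density $f$. Then
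\begin{equation}\label{eq:are}
 \frac{\sigma_2^2}{\sigma_1^2}\Big(\int f^2\Big)^2\geq\frac14 .
\end{equation}
\end{theorem}

\begin{remark}{\rm
(i) Dehling, Fried, Sharipov, Vogel and Wornowizki (2013) proved consistency of $\hat\sigma_1$ for functionals of mixing processes with Lipschitz continuous $F$, assuming $l_n=o(\sqrt n)$.
\\[1mm]
(ii) In the setting of Theorem~\ref{th:power}(ii), a shift of height $c/\sqrt n$ gives the drift constant $c\int f^2$. By Theorem~\ref{th:Hannan}, the CUSUM process has a limit of the same form, with scale $\sigma_2$ and drift constant $c$. So the left side of \eqref{eq:are} is the asymptotic relative efficiency of the two tests; compare Dehling, Rooch and Taqqu (2017). It is at least $108/125$ for independent data (Hodges and Lehmann, 1956), and at least $3/\pi$ for positively correlated Gaussian data (Gastwirth and Rubin, 1975). We do not claim that the constant $1/4$ is optimal.
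}\end{remark}

\section{Examples}
In this section, $\epsilon_0$ has an arbitrary non-degenerate distribution for which $X_t$ is defined. Continuity of $F$ will be automatic, and constants may depend on the model. The moment conditions below hold for $\epsilon_0$ if and only if they hold for $\te$, because
$P(|\epsilon_0-m|>x)\leq2P(|\te|>x)\leq4P(|\epsilon_0|>x/2)$ for a median $m$.

\begin{corollary}\label{cor:arma}
Let $(X_t)$ be a causal ARMA process which is not a finite moving average. If
$E(\log^+|\epsilon_0|)^2<\infty$, then $T_n$ converges to $\sigma_1W^{(0)}$. For an AR(1) process with coefficient $0<\rho<1$, this condition is also necessary.
\end{corollary}

\begin{proof}
The $b_j$ are positive and decay geometrically. Solving the autoregressive recursion for the $a_j$ backwards, we find $c\in(0,1)$ with $b_{j+1}\geq cb_j$ for all $j$. Put $\vartheta=c/8$. For each $i\geq1$ there is then an index $j_i$ with $c\vartheta^ib_0\leq|a_{j_i}|\leq\vartheta^ib_0$. Choose $y>0$ with $p=P(y\leq|\te|\leq2y)>0$, and fix $q\geq1$.

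In the sum $\sum_ja_j\te_{-j}$, select the terms $j=j_i$, $i\leq q$, for which $y\leq|\te_{-j}|\leq2y$. Their number $B$ is binomial with parameters $q$ and $p$. Condition on the absolute values of all terms and on the signs of the terms not selected. Each selected term is at most a quarter of the preceding one in absolute value. Hence the $2^B$ equally likely values of the sum are at least $c\vartheta^qb_0y$ apart, and
\[
 H(c\vartheta^qb_0y/3)\leq E\,2^{-B}=(1-p/2)^q .
\]
Thus $H(x)\leq C|x|^\gamma$ for some $\gamma>0$. It follows that $F$ is continuous and that $N_b(x)\leq C(1+\log^+|x|)$. If $a_j=\rho^j$, we also have $N_a(x)\geq H(1)\log^+|x|/\log(1/\rho)$. Now apply Theorem~\ref{th:limit}.
\end{proof}

The stationary AR(1) process exists as soon as $E\log^+|\epsilon_0|<\infty$. So the test needs exactly one more logarithmic moment than the model does.

\begin{corollary}\label{cor:poly}
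Let $a_j\geq0$ and $a_j\asymp j^{-\beta}$ as $j\to\infty$. Then $T_n$ converges to a multiple of the Brownian bridge if and only if $\beta>1$ and $E|\epsilon_0|^{2/\beta}<\infty$.
\end{corollary}

\begin{proof}
Since $\epsilon_0$ is non-degenerate, $|Ee^{iu\epsilon_0}|\leq e^{-cu^2}$ on some interval $|u|\leq u_0$. For large $|t|$, at least $c'|t|^{1/\beta}$ of the numbers $a_j|t|$ lie in $[c'u_0,u_0]$, where $c'>0$ is small. Hence the characteristic function of $X_0$ is integrable, and $F$ has a bounded density. By Remark~\ref{rem:main}(i), $N_a(x)=\infty$ for $x\neq0$ if $\beta\leq1$, and $N_a(x)\asymp\min(|x|,|x|^{1/\beta})$ if $\beta>1$.
\end{proof}

No combination of moment conditions and upper bounds on the coefficients can replace our criterion.

\begin{proposition}
Let $P(\epsilon_0=0)=P(\epsilon_0=1)=1/2$. Below any given positive sequence, there are nonincreasing summable coefficients $a_j>0$ such that $F$ is continuous, $\sigma_1^2=\infty$ and $|T_n(1/2)|\to\infty$ in probability. The partial sums of $X_t-EX_t$ nevertheless satisfy the functional central limit theorem.
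\end{proposition}

\begin{proof}
Divide the nonnegative integers into consecutive blocks of lengths $L_q=4^qL_1\cdots L_{q-1}$, $q\geq1$. Let $a_j=d_q$ on the $q$-th block, where the $d_q>0$ are as small as required and $\sum_{p>q}L_pd_p\leq d_q$. Then $d_{q+1}\leq d_q/4$, so the argument for Corollary~\ref{cor:arma} shows that $F$ is continuous. A sum of $L$ independent copies of $\te$ vanishes with probability $\binom{2L}{L}4^{-L}\geq1/(2\sqrt L)$. Requiring this for each of the first $q$ blocks, we get
\[
 H(d_q)\geq2^{-q}(L_1\cdots L_q)^{-1/2}=1/L_q .
\]
Hence $N_a(1)=\infty$, and Theorems~\ref{th:var}, \ref{th:limit} and~\ref{th:Hannan} apply.
\end{proof}

\section{Auxiliary Results}
From now on, $C$ denotes an absolute constant which may change from line to line. We call the numbers $1,2,4,\ldots$ dyadic, and we write $\F_k=\sigma(\epsilon_s,s\leq k)$. For $\mu\in\R$, the degenerate part in the Hoeffding decomposition of the kernel $1_{\{x<y+\mu\}}$ is
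\[
 g_\mu(x,y)=1_{\{x<y+\mu\}}-F(y+\mu)-(1-F(x-\mu))+P(X_0<X_0'+\mu).
\]
Note that
\begin{equation}\label{eq:anti}
 g_\mu(x,y)+g_{-\mu}(y,x)=-1_{\{x=y+\mu\}} .
\end{equation}
For intervals $I,J$ of integers, put
\[
 R_\mu(I,J)=\max_k\Big|\sum_{i\in I,\,i\leq k}\ \sum_{j\in J,\,j>k}g_\mu(X_i,X_j)\Big| .
\]
Most of this section leads up to the following bound.

\begin{proposition}\label{prop:deg}
If $V_b<\infty$, then $ER_\mu(I,J)=o(n^{3/2})$, uniformly in $\mu\in\R$ and in the intervals $I,J\subset\{1,\ldots,n\}$.
\end{proposition}

We begin with small ball probabilities. For any random variable $Y$, let $H_Y(x)=P(|Y-Y'|\leq|x|)$. We also write $H_G$ if $Y$ has distribution function $G$. Part (ii) of the next lemma is a crude form of an inequality of Alon and Yuster (1995).

\begin{lemma}\label{lem:H}
Let $Y,Z$ be independent, $x\geq0$, $u\in\R$ and $\lambda\geq1$. Then
\begin{itemize}
\item[(i)] $P(|Y-Z-u|\leq x)\leq3\sqrt{H_Y(x)H_Z(x)}$;
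\item[(ii)] $H_Y(\lambda x)\leq5\lambda H_Y(x)$, and $H_Y(x_1+\ldots+x_p)\leq5\sum_iH_Y(x_i)$ for all real $x_i$;
\item[(iii)] $H_{Y+Z}(x)\leq3H_Y(x)$, and $H_Y(x)\leq10\,\big(H_{Y+Z}(x)+EH_{Y+Z}(Z-Z')\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
By right continuity we may take $x>0$. Let $p_i$ and $q_i$ be the probabilities that $Y-u$ and $Z$, respectively, lie in $[ix,(i+1)x)$. Then $\sum p_i^2\leq H_Y(x)$ and $\sum q_i^2\leq H_Z(x)$. The probability in (i) is at most $\sum_{|i-j|\leq1}p_iq_j$, and $H_Y(\lambda x)\leq\sum_{|i-j|\leq\lceil\lambda\rceil}p_ip_j$. The Cauchy--Schwarz inequality gives (i) and the first part of (ii). For the second part, put $y=\sum|x_i|$ and add up the inequalities $|x_i|H_Y(y)\leq5yH_Y(x_i)$.

The first part of (iii) follows from (i) by conditioning on $Z-Z'$. For the second, let $D_1,D_2$ be copies of $Z-Z'$, independent of each other and of $Y,Y'$. Then
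\[
 \tfrac12H_Y(x)\leq P(|Y-Y'|\leq x,\ |D_1|\leq|D_2|)\leq EH_{Y+Z}(x+|D_2|),
\]
and we apply (ii).
\end{proof}

\begin{lemma}\label{lem:sum}
Let $\zeta_j$ be independent and symmetric, let $|\vartheta_j|\leq1$, and let $S=\sum\vartheta_j\zeta_j$ converge almost surely. Then, for $\alpha,\beta\geq0$,
\[
 E[H(\alpha S)H(\beta S)]\leq C\sum_jE[H(\alpha\zeta_j)H(\beta\zeta_j)],\qquad
 EH(S)^4\leq C\,E\Big(\sum_jH(\zeta_j)^2\Big)^2 .
\]
\end{lemma}

\begin{proof}
Since $H$ is continuous, Fatou's lemma reduces the claim to finite sums. Put $\varphi(x)=H(\alpha x)H(\beta x)$ and $R^2=\sum\zeta_j^2$. We have $\varphi(0)=0$, and $\varphi(\lambda x)\leq25\lambda^2\varphi(x)$ for $\lambda\geq1$. On $\{R>0\}$, this gives
\[
 \varphi(S)\leq25\Big(1+\frac{S^2}{R^2}\Big)\varphi(R),\qquad
 \varphi(R)=\sum_j\frac{\zeta_j^2}{R^2}\,\varphi(R)\leq25\sum_j\varphi(\zeta_j).
\]
Given all $|\zeta_j|$, the second and fourth moments of $S$ are at most $R^2$ and $3R^4$. Both claims follow.
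\end{proof}

For an interval $B$ of nonnegative integers, let $X^B=\sum_{j\in B}a_j\epsilon_{-j}$, $\tilde X^B=\sum_{j\in B}a_j\te_{-j}$ and $e_B=EH(\tilde X^B)$. We put
\[
 h_k^2=\sum_{j\geq k}EH(b_j\te)^2,\qquad c_k=E[N_b(\te)H(b_k\te)]+h_k^2,\qquad
 \kappa_m=\frac1m\sum_{k=0}^{m-1}h_k .
\]
Lemmas~\ref{lem:sum} and~\ref{lem:H}(iii) show that
\begin{equation}\label{eq:tail}
 e_B\leq\|H(\tilde X^B)\|_2\leq Ch_k\ \text{ for }B\subset[k,\infty),\qquad
 H_{X^{[0,k)}}(x)\leq C(H(x)+h_k).
\end{equation}
As $(j+1)H(b_jx)\leq N_b(x)$, we have $\sum_{k\geq0}h_k^2\leq V_b$ and $\sum_{k\geq0}c_k\leq2V_b$. The sequence $(h_k)$ is nonincreasing, so $V_b<\infty$ implies
\begin{equation}\label{eq:kappa}
 h_m\leq\kappa_m=o(m^{-1/2}).
\end{equation}
For a distribution function $G$, let $G^B(u)=EG(u+X_0-X^B)$. This is the distribution function of $Z-(X_0-X^B)$, with an independent $Z\sim G$. By Lemma~\ref{lem:H}(i) and (iii),
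\begin{equation}\label{eq:mod}
 |G^B(u+x)-G^B(u)|\leq C\sqrt{H_G(x)\,(H(x)+e_B)},\qquad u,x\in\R .
\end{equation}

We will apply \eqref{eq:mod} to smoothed empirical distribution functions. For $K\geq1$, we call a random distribution function $G$ \emph{$K$-admissible} if $EH_G(x)\leq KH(x)$ for all $x$. Admissible functions are always taken to be jointly independent of $(\epsilon_s,\epsilon_s')_{s\in\Z}$, and they are held fixed in covariances and conditional expectations. Every translate of $F$ is $1$-admissible.

\begin{lemma}\label{lem:cov}
Let $G_1,G_2$ be $K$-admissible, let $\mathcal G_m=\sigma(\epsilon_{-j},\,0\leq j<m)$, and put
\[
 \gamma_k(m)=\Cov\big(E[G_1(X_0)|\mathcal G_m],\,G_2(X_k)\big).
\]
If $k\geq0$ and $m$ is dyadic or infinite, then $E|\gamma_k(m)|\leq CKc_k$.
\end{lemma}

\begin{proof}
Let $0\leq p<q\leq\infty$ and $B=[p,q)$. We have
\[
 E[G_1(X_0)|\mathcal G_q]=G_1^{[0,q)}(X^{[0,q)}),\qquad
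 E[G_2(X_k)|\mathcal G_q]=G_2^{[k,k+q)}\Big(\sum_{j<q}a_{k+j}\epsilon_{-j}\Big).
\]
Let $\Delta_1,\Delta_2$ be the changes in these two variables when the $\epsilon_{-j}$, $j\in B$, are replaced by $\epsilon_{-j}'$. The difference $\gamma_k(q)-\gamma_k(p)$ is the mean of their conditional covariance given $\mathcal G_p$. For fixed $G_1,G_2$, it therefore equals $\frac12E(\Delta_1\Delta_2)$.

Put $D_1=\tilde X^B$ and $D_2=\sum_{j\in B}a_{k+j}\te_{-j}$. Inequality \eqref{eq:mod} bounds $|\Delta_2|$ by a function of $D_2$ alone. Given $(\epsilon_{-j},\epsilon_{-j}')_{j\in B}$, the variable $\Delta_1$ does not change sign, since $G_1$ is monotone. So the conditional mean of $|\Delta_1|$ is an increment of $G_1^B$ over an interval of length $|D_1|$, and \eqref{eq:mod} applies again. Since $E\sqrt{H_{G_1}(x)H_{G_2}(y)}\leq K\sqrt{H(x)H(y)}$, we obtain
\begin{equation}\label{eq:step}
 E|\gamma_k(q)-\gamma_k(p)|\leq CK\,E\big[(H(D_1)+e_B)(H(D_2)+e_{[k,k+q)})\big].
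\end{equation}

If $p\geq k$, only coefficients of index at least $k$ occur. By the Cauchy--Schwarz inequality and \eqref{eq:tail}, the right side of \eqref{eq:step} is then at most $CKh_k^2$.

If $q<\infty$, each of the four products in \eqref{eq:step} has the form $E[H(b_pS)H(b_kS^*)]$. Here each of $S$ and $S^*$ is a sum of at most $q$ independent copies of $\te$, with weights in $[-1,1]$. Whatever their joint distribution,
\[
 H(b_pS)H(b_kS^*)\leq H(b_pS)H(b_kS)+H(b_pS^*)H(b_kS^*).
\]
By Lemma~\ref{lem:sum}, the right side of \eqref{eq:step} is at most $CKq\,E[H(b_p\te)H(b_k\te)]$.

Starting from $\gamma_k(0)=0$, we use the second bound for $(p,q)=(0,1),(1,2),(2,4),\ldots$, until we reach $m$ or a number that is at least $k$. In the latter case we go to $m$ in one step, using the first bound. The lemma follows, because $H(b_0x)+\sum_{p\text{ dyadic}}2pH(b_px)\leq4N_b(x)$.
\end{proof}

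Next we compare the partial sums $S_k(G)=\sum_{t=1}^k(G(X_t)-\int G\,dF)$ with a martingale. We write
\[
 A_{t,k}=\sum_{s\leq k}a_{t-s}\te_s,\qquad k\leq t.
\]

\begin{lemma}\label{lem:max}
Let $V_b<\infty$. There are constants $\eta_n\to0$ such that, for all $K\geq1$ and all $K$-admissible $G$,
\begin{equation}\label{eq:mart}
 E\max_{0\leq k\leq n}\big|E[S_n(G)|\F_k]-S_k(G)\big|\leq\eta_n\sqrt{Kn}.
\end{equation}
If $G_1,G_2$ are $K$-admissible and $d=E\|G_1-G_2\|_\infty^2$, then
\begin{equation}\label{eq:diff}
 E\max_{k\leq n}|S_k(G_1)-S_k(G_2)|
 \leq C\sqrt n\,\Big(\eta_n\sqrt K+\Big(\sum_{k\geq0}\min(Kc_k,d)\Big)^{1/2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cov}, $E(S_n(G_1)-S_n(G_2))^2\leq Cn\sum_k\min(Kc_k,d)$. So \eqref{eq:diff} follows from \eqref{eq:mart} and Doob's inequality.

To prove \eqref{eq:mart}, put $\Lambda=H+H_G/K$, so that $E\Lambda(x)\leq2H(x)$. For $t>k$ we have $E[G(X_t)|\F_k]=G^{[t-k,\infty)}(\sum_{s\leq k}a_{t-s}\epsilon_s)$. The same expression in the $\epsilon_s'$ has mean $\int G\,dF$. By \eqref{eq:mod} and \eqref{eq:tail}, the two expressions differ by at most $C\sqrt K(\Lambda(A_{t,k})+h_{t-k})$. In view of \eqref{eq:kappa} and Jensen's inequality, it suffices to show that
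\begin{equation}\label{eq:goal}
 E\max_{0\leq k\leq n}\sum_{t=k+1}^n\Lambda(A_{t,k})=o(\sqrt n),
\end{equation}
uniformly in $G$ and $K$.

Fix $\delta>0$. Let $\bar\epsilon_s=\te_s1_{\{N_b(\te_s)\leq\delta\sqrt n\}}$ and $\bar A_{t,k}=\sum_{s=1}^ka_{t-s}\bar\epsilon_s$. By Lemma~\ref{lem:H}(ii),
\[
 \Lambda(A_{t,k})\leq5\Lambda(A_{t,0})+5\sum_{s=1}^t\Lambda\big(a_{t-s}(\te_s-\bar\epsilon_s)\big)+5\Lambda(\bar A_{t,k}).
\]
The first two terms do not depend on $k$. Their contribution to \eqref{eq:goal} is at most
\[
 Cn\kappa_n+Cn\,E\big[N_b(\te)1_{\{N_b(\te)>\delta\sqrt n\}}\big]=o(\sqrt n).
\]

For the third term, let $m\leq n$ be dyadic and put $M_{t,m}=\max_{0\leq k\leq t-m}|\bar A_{t,k}|$ for $t\geq m$. Let $q_j=\|H(b_j\bar\epsilon_1)\|_4$, which is nonincreasing in $j$. By Lemmas~\ref{lem:Levy} and~\ref{lem:sum},
\[
 EH(M_{t,m})^4\leq Cw_m^4,\qquad\text{where}\quad w_m^4=h_m^4+\sum_{j\geq m}q_j^4 .
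\]
For all $k$ and all $z>0$, the sum of $\Lambda(\bar A_{t,k})$ over those $t\leq n$ with $m\leq t-k<2m$ is at most
\[
 m\sup\{\Lambda(x):H(x)\leq z\}+\sum_{t=m}^n\Lambda(M_{t,m})1_{\{H(M_{t,m})>z\}} .
\]
As $\Lambda$ is monotone in $|x|$ and independent of $M_{t,m}$, the mean of this bound is at most $2mz+Cnw_m^4z^{-3}$. The infimum over $z$ is at most $Cn^{1/4}m^{3/4}w_m$. Moreover, $w_m\leq h_m+\sum_pp^{1/4}q_p$, where $p$ runs through the dyadic numbers $p\geq m$. Summing over $m$, we see that the third term contributes at most
\[
 Cn^{1/4}\sum_{m\leq n\text{ dyadic}}m^{3/4}h_m+Cn^{1/4}\sum_{j\geq0}q_j .
\]
The first part is $o(\sqrt n)$ by \eqref{eq:kappa}. For the second, let $I_v=\{x:2^{v-1}<N_b(x)\leq2^v\}$, $v\in\Z$. All the functions $H(b_jx)$ are nondecreasing in $|x|$, so $\sum_j\sup_{x\in I_v}H(b_jx)\leq2^v$. Also $P(\te\in I_v)\leq4^{1-v}V_b$. By Minkowski's inequality,
\[
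 \sum_jq_j\leq\sum_{v:\,2^v\leq2\delta\sqrt n}2^v(4^{1-v}V_b)^{1/4}\leq CV_b^{1/4}\delta^{1/2}n^{1/4}.
\]
Since $\delta$ was arbitrary, \eqref{eq:goal} follows.
\end{proof}

We now decouple two samples from the same series. For $j\geq1$, let $Y_j=X_j-A_{j,0}$; that is, we replace $\epsilon_s$ by $\epsilon_s'$ for all $s\leq0$. The sequence $(Y_j)_{j\geq1}$ is a copy of $(X_j)_{j\geq1}$ and is independent of $\F_0$. The coupling error $A_{j,0}$ is not independent of $\F_0$, and we handle this by a stopping time.

\begin{lemma}\label{lem:dec}
For all $j\geq m\geq1$ and $\mu\in\R$,
\[
 \sum_{-m<i\leq0}P\big(|X_i-Y_j-\mu|\leq|A_{j,0}|\big)\leq Cm\kappa_m .
\]
\end{lemma}

\begin{proof}
Write $A=A_{j,0}$ and $H(\infty)=1$. We first show that, for $x>0$ and $0<y\leq\infty$,
\begin{equation}\label{eq:layer}
 \sum_{-m<i\leq0}P\big(|A|>2x,\ |X_i-Y_j-\mu|\leq y\big)\leq Cm\,(H(y)+\kappa_m)\,P(|A|>x).
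\end{equation}
Let $\nu$ be the first $t\leq0$ with $|A_{j,t}|>x$, and $\nu=\infty$ if there is none. This is well defined because $A_{j,t}\to0$ as $t\to-\infty$. If $|A|>2x$, then $\nu\leq i$ or $|A-A_{j,i}|>x$.

On $\{\nu=t\}$ with $t\leq i$, condition on all variables except the $\epsilon_s$ with $t<s\leq i$ or $0<s\leq j$. Up to a constant, $X_i-Y_j$ is then the difference of independent copies of $X^{[0,i-t)}$ and $X^{[0,j)}$. By Lemma~\ref{lem:H}(i) and \eqref{eq:tail}, the conditional probability of $|X_i-Y_j-\mu|\leq y$ is at most $C(H(y)+h_{i-t}+h_m)$. For each $t$, the sum of these bounds over $i$ is at most $Cm(H(y)+\kappa_m)$.

On $\{|A-A_{j,i}|>x\}$, condition on all variables except the $\epsilon_s$ with $s\leq i$ or $0<s\leq j$. The conditional probability is now at most $C(H(y)+h_m)$. By Lemma~\ref{lem:Levy}, both $P(\nu\leq0)$ and $P(|A-A_{j,i}|>x)$ are at most $2P(|A|>x)$. This proves \eqref{eq:layer}.

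Note that $\kappa_m>0$, and that we may assume $\kappa_m<1$. For $q=0,1,\ldots$, choose $x_q>0$ with $H(x_q)=2^q\kappa_m$ as long as this number is below $1$, and let the next $x_q$ be $\infty$. Since $X_i$ and $Y_j$ are independent, the event $|A|\leq x_0$ contributes at most $3m\kappa_m$ to the sum in the lemma. By \eqref{eq:layer}, the events $x_q<|A|\leq x_{q+1}$ together contribute at most
\[
 Cm\sum_q2^q\kappa_m\,P(2|A|>x_q)\leq Cm\,EH(2A)\leq Cmh_m .\qedhere
\]
\end{proof}

If $|X_i-X_j|\leq x$, then $|X_i-Y_j|\leq x$, or $|X_i-Y_j-\mu|\leq|A_{j,0}|$ for one of the values $\mu=\pm x$. Lemma~\ref{lem:dec} with $j=m$ thus gives $\sum_{m\leq l<2m}P(|X_0-X_l|\leq x)\leq Cm(H(x)+\kappa_m)$. Summing over dyadic $m$, we get for $x\geq0$
\begin{equation}\label{eq:pairs}
 \sum_{i,j=1}^pP(|X_i-X_j|\leq x)\leq Cp^2H(x)+Cp\,u_p,\qquad
 u_p=1+\sum_{m\leq p\text{ dyadic}}m\kappa_m .
\end{equation}
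If $V_b<\infty$, then $u_p=o(\sqrt p)$ by \eqref{eq:kappa}.

\begin{lemma}\label{lem:square}
Let $V_b<\infty$. There are constants $\delta_m\to0$ such that $ER_\mu(I,J)\leq\delta_mm^{3/2}$ for all $\mu$ and all intervals $I,J$ with at most $m$ elements and $\min J-\max I\geq m$.
\end{lemma}

\begin{proof}
We may assume that $\max I=0$ and that $m$ is large. We modify the summands twice. Each time, the expected absolute changes add up to $o(m^{3/2})$ over $I\times J$.

First we replace $X_j$ by $Y_j$. For the indicator in $g_\mu$, the cost is at most $Cm^2\kappa_m$ by Lemma~\ref{lem:dec}. Given $(\epsilon_s,\epsilon_s')_{s\leq0}$, the difference $F(X_j+\mu)-F(Y_j+\mu)$ does not change sign. So its expected absolute value is at most $Ch_m$, by \eqref{eq:mod} with $B=[j,\infty)$ and \eqref{eq:tail}.

Next we choose $z>0$ with $H(z)=u_m/m$, and replace $g_\mu$ by $\bar g=z^{-1}\int_0^zg_{\mu+v}\,dv$. Since $X_i$ and $Y_j$ are independent, Lemma~\ref{lem:H}(i) bounds the cost by $12m^2H(z)=12mu_m$.

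Let $p=|J|$, let $\hat Y$ have the empirical distribution of $(Y_j)_{j\in J}$, and let $\zeta$ be an independent uniform variable on $[0,z]$. Let $G_1$ be the (random) distribution function of $\hat Y+\mu+\zeta$, and $G_2$ that of $X_0+\mu+\zeta$. Then
\[
 \sum_{j\in J}\bar g(x,Y_j)=-p\,\Big(G_1(x)-G_2(x)-\int(G_1-G_2)\,dF\Big).
\]
Both functions are admissible with $K=Cm/p$. Indeed, $H_{G_2}\leq3H$. For $x\geq z$, \eqref{eq:pairs} gives $EH_{G_1}(x)\leq3EH_{\hat Y}(x)\leq C(m/p)H(x)$. For $0\leq x<z$ we use that $\zeta-\zeta'$ has density at most $1/z$, and then Lemma~\ref{lem:H}(ii):
\[
 EH_{G_1}(x)\leq\frac{2x}z\,EH_{\hat Y}(2z)\leq C\,\frac mp\,\frac xz\,H(z)\leq C\,\frac mp\,H(x).
\]
Furthermore, $E\|G_1-G_2\|_\infty^2\leq d_p:=E\|F_p-F\|_\infty^2$, and $d_p\to0$ by the Glivenko--Cantelli theorem for ergodic sequences.

As $G_1$ is independent of $(X_i)_{i\in I}$, we may apply \eqref{eq:diff} with $n=m$. The maximum over $k<\min J$ in the modified $R_\mu(I,J)$ thus has mean at most
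\[
 Cm^{3/2}\Big(\eta_m+\Big(\sum_{k\geq0}\min\big(c_k,\,p^2d_p/m^2\big)\Big)^{1/2}\Big).
\]
This is $o(m^{3/2})$ uniformly, because $\sum c_k<\infty$ and $\max_{p\leq m}p^2d_p/m^2\to0$. For $k\geq\min J$, the sum extends over all of $I$ and a final segment of $J$. By \eqref{eq:anti}, the same argument applies with the two independent samples interchanged and $-\mu-\zeta$ in place of $\mu+\zeta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:deg}]
For dyadic $m$, consider the blocks $B_{m,u}=((u-1)m,um]$. Given $1\leq i<j\leq n$ with $j-i\geq2$, take the largest $m$ for which the indices $u,v$ of the blocks containing $i,j$ differ by at least $2$. Then $v-u\in\{2,3\}$, and all pairs in $B_{m,u}\times B_{m,v}$ lead to the same $m$. These products therefore partition the pairs with $j-i\geq2$, and there are at most $2n/m$ of them for each $m\leq n$. Lemma~\ref{lem:square} applies to their intersections with $I\times J$. For each $k$, only one pair with $i\leq k<j$ has $j-i=1$. Hence
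\[
 ER_\mu(I,J)\leq2+2n\sum_{m\leq n\text{ dyadic}}\delta_m\sqrt m=o(n^{3/2}).\qedhere
\]
\end{proof}

Our last lemma is the source of all lower bounds. For $r\geq1$, let
\[
 \Phi_r(x)=\sum_{l=0}^{r-1}\Big(EF(X_0-a_l\epsilon_{-l}+a_lx)-\frac12\Big),\qquad v_r^2=\Var\Phi_r(\epsilon_0).
\]

\begin{lemma}\label{lem:low}
If all $a_j\geq0$, then $\liminf_{r\to\infty}v_r^2\geq V_a/C$.
\end{lemma}

\begin{proof}
Let $Z_l=\sum_{j\neq l}a_j\te_{-j}$ and $\Psi(x)=\frac12\sum_{l<r}E\sgn(Z_l+a_lx)$. The function $\Psi$ is odd and nondecreasing, and $\Phi_r(x)=E\Psi(x-\epsilon_0)$. For $y>0$, Lemma~\ref{lem:H}(iii) gives $E\sgn(Z_l+y)\geq P(|Z_l|\leq y/2)\geq H(y/2)/3$. Hence $\Psi(x/2)\geq N^{(r)}(x)/C$ for $x\geq0$, where $N^{(r)}(x)=\sum_{l<r}H(a_lx)$. For $y\leq x$, it follows that
\[
 \Phi_r(x)-\Phi_r(y)=E[\Psi(x-\epsilon_0)+\Psi(\epsilon_0-y)]
 \geq P(y\leq\epsilon_0\leq x)\,N^{(r)}(x-y)/C .
\]

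Let $Q$ be the quantile function of $\epsilon_0$, let $\omega_1,\omega_2,\omega_3$ be independent and uniform on $(0,1)$, and put $D_{ij}=N^{(r)}(Q(\omega_i)-Q(\omega_j))$. The last inequality shows that $E[(\omega_1-\omega_3)^2D_{13}^2]\leq Cv_r^2$. By Lemma~\ref{lem:H}(ii), $D_{12}\leq5(D_{13}+D_{23})$. Given $\omega_1$ and $\omega_2$, the point $\omega_3$ has distance at least $1/8$ from both with probability at least $1/2$. Therefore
\[
 EN^{(r)}(\te)^2=ED_{12}^2\leq C\,E[(\omega_1-\omega_3)^2D_{13}^2]\leq Cv_r^2 ,
\]
and monotone convergence completes the proof.
\end{proof}

\section{Proof of Main Results}
Throughout this section, $U_t=F(X_t)-1/2$ and $S_k=U_1+\ldots+U_k$, and $\gamma_k$ refers to Lemma~\ref{lem:cov} with $G_1=G_2=F$.

\begin{proof}[Proof of Theorem~\ref{th:var}]
The upper bound follows from $|\gamma_k(\infty)|\leq Cc_k$ and $\sum c_k\leq2V_b$. Now let all $a_j\geq0$. The covariances are nonnegative, and the variables $E[S_n|\epsilon_s]=\Phi_{n-s+1}(\epsilon_s)$, $1\leq s\leq n$, are projections of $S_n$ onto orthogonal subspaces. Hence
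\[
 \sigma_1^2\geq\frac1n\Var S_n\geq\frac1n\sum_{r=1}^nv_r^2 ,
\]
and Lemma~\ref{lem:low} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limit}(i)]
By the Hoeffding decomposition and Proposition~\ref{prop:deg},
\[
 T_n(\lambda)=\frac1{\sqrt n}\Big(\frac{[n\lambda]}nS_n-S_{[n\lambda]}\Big)+o_P(1),
\]
uniformly in $\lambda$. It remains to show that $S_{[n\cdot]}/\sqrt n$ converges to $\sigma_1W$, where $W$ is a standard Brownian motion.

For dyadic $r$, let $U_t^{(r)}=E[U_t|\epsilon_t,\ldots,\epsilon_{t-r+1}]$, with partial sums $S_k^{(r)}$. For $k\geq0$, the variable $U_0-U_0^{(r)}$ is orthogonal to $U_k^{(r)}$. So the autocovariance of $U_t-U_t^{(r)}$ at lag $k$ is $\gamma_k(\infty)-\gamma_k(r)$. It is bounded by $Cc_k$ and tends to $0$ as $r\to\infty$. Thus
\[
 \rho_r:=\sup_n\|S_n-S_n^{(r)}\|_2/\sqrt n\to0 .
\]
Since $|E[S_n^{(r)}|\F_k]-S_k^{(r)}|\leq r$, Doob's inequality and \eqref{eq:mart} give
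\[
 \limsup_{n\to\infty}\frac1{\sqrt n}\,E\max_{k\leq n}|S_k-S_k^{(r)}|\leq2\rho_r .
\]
By Theorem~\ref{th:Hannan}, $S^{(r)}_{[n\cdot]}/\sqrt n$ converges to $\sigma^{(r)}W$, and $|\sigma^{(r)}-\sigma_1|\leq\rho_r$. Letting $r\to\infty$ proves the claim.
\end{proof}

For the converse, we construct a perturbation which hardly changes the distribution of the data, but moves the statistic far. This way of bounding fluctuations from below is developed in general by Chatterjee (2019).

\begin{proof}[Proof of Theorem~\ref{th:limit}(ii)]
Fix $M,\delta>0$. By Lemma~\ref{lem:low}, we can choose $r$ with $\delta v_r/4>2M$. The function
\[
 \psi(x,y)=\delta\,(\Phi_r(y)-\Phi_r(x))^+/v_r
\]
is bounded, vanishes unless $y>x$, and satisfies $E\psi(\epsilon_0,\epsilon_0')^2=\delta^2$. Let $n$ be large and $k=[n/2]$. Given all $\epsilon_s$ and $\epsilon_s'$, mark each $s\in(k,n-r]$ independently with probability $\psi(\epsilon_s,\epsilon_s')/\sqrt n$. Replace $\epsilon_s$ by $\epsilon_s'$ at the marked times, and denote the resulting data and statistic by $X_t^*$ and $T_n^*$.

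The new innovations are independent. For $k<s\leq n-r$, their density with respect to the law of $\epsilon_0$ is $1+\chi/\sqrt n$, where $\chi(x)=E\psi(\epsilon_0,x)-E\psi(x,\epsilon_0)$. We have $E\chi(\epsilon_0)=0$ and $E\chi(\epsilon_0)^2\leq4\delta^2$, so the likelihood ratio has second moment at most $e^{4\delta^2}$. Hence the laws of $T_n^*$ and $T_n$ have total variation distance at most $(e^{4\delta^2}-1)^{1/2}$.

On the other hand, $X_i^*=X_i$ for $i\leq k$, and $X_j^*\geq X_j$ for all $j$. With $\hat F(x)=k^{-1}\#\{1\leq i\leq k:X_i<x\}$, we have
\begin{equation}\label{eq:shift}
 T_n^*(1/2)-T_n(1/2)=\frac k{n^{3/2}}\sum_{j=k+1}^n\big(\hat F(X_j^*)-\hat F(X_j)\big),
\end{equation}
and all summands are nonnegative. If $s$ is marked, then $X_{s+l}^*\geq X_{s+l}-a_l\te_s$ for $l\geq0$. There are $O_P(\sqrt n)$ marks. Only $O_P(1)$ of them lie within distance $r$ of another mark, and the windows $[s,s+r)$ of the remaining ones are disjoint. Since $\|\hat F-F\|_\infty\to0$ almost surely, the sum in \eqref{eq:shift} is at least
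\[
 \sum_{s\text{ marked}}Z_s-o_P(\sqrt n),\qquad
 Z_s=\sum_{l=0}^{r-1}\big(F(X_{s+l}-a_l\te_s)-F(X_{s+l})\big).
\]
Given all $\epsilon_s$ and $\epsilon_s'$, the sum over the marks has mean $n^{-1/2}\sum_{k<s\leq n-r}\psi(\epsilon_s,\epsilon_s')Z_s$ and variance $O(\sqrt n)$. Moreover, $E[Z_s|\epsilon_s,\epsilon_s']=\Phi_r(\epsilon_s')-\Phi_r(\epsilon_s)$, so that $E[\psi(\epsilon_s,\epsilon_s')Z_s]=\delta v_r$. The ergodic theorem now gives
\[
 T_n^*(1/2)-T_n(1/2)\geq\delta v_r/4-o_P(1).
\]
By the choice of $r$, it follows that
\begin{align*}
 P(T_n(1/2)-t_n\geq-M)&\leq P(T_n^*(1/2)-t_n>M)+o(1)\\
 &\leq P(T_n(1/2)-t_n>M)+(e^{4\delta^2}-1)^{1/2}+o(1).
\end{align*}
As $\delta$ was arbitrary, $P(|T_n(1/2)-t_n|\leq M)\to0$. This proves (ii). The equivalences follow from (i), (ii) and Theorem~\ref{th:var}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:test}]
Let $B_1,B_2,\ldots$ be the consecutive blocks of length $l$ in $\{1,\ldots,n\}$, including a shorter last one if needed. Up to a term that does not depend on $j$,
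\[
 F_n(X_j)=U_j+\frac1n\sum_{i=1}^n\big(g_0(X_i,X_j)+1_{\{X_i=X_j\}}\big).
\]
By \eqref{eq:anti}, replacing $F_n(X_j)$ by $U_j$ changes $\hat\sigma_1$ by at most
\[
 \frac{C\sqrt l}{n^2}\Big(\sum_{u<v}R_0(B_u,B_v)+\sum_{i,j=1}^n1_{\{X_i=X_j\}}\Big).
\]
We have $ER_0(B_u,B_v)=o(l^{3/2})$ uniformly, by Lemma~\ref{lem:square} if $v-u\geq2$, and by Proposition~\ref{prop:deg} and stationarity if $v-u=1$. The second sum has mean $o(n^{3/2})$ by \eqref{eq:pairs}. So the change tends to $0$ in $L_1$. The centering term is negligible as well, since $\sqrt l\,S_n/n=O_P(\sqrt{l/n})$.

It remains to treat the average of the variables $\xi_u=\sqrt{\pi/2}\,|S_{ul}-S_{(u-1)l}|/\sqrt l$. They are stationary in $u$ and bounded in $L_2$. For fixed $p$, the functional central limit theorem proved above shows that $(\xi_1,\ldots,\xi_p)$ converges in distribution to a vector of independent variables with mean $\sigma_1$ and variance at most $\sigma_1^2$. Grouping the $\xi_u$ into sets of $p$ consecutive ones, we get
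\[
 \limsup_{n\to\infty}E\Big|\frac1{[n/l]}\sum_{u=1}^{[n/l]}\xi_u-\sigma_1\Big|\leq\frac{\sigma_1}{\sqrt p},
\]
which proves (i). For (ii), note that $\hat\sigma_1\leq2\sqrt l$. By Theorem~\ref{th:limit}(ii), $|T_n(1/2)|/\sqrt{l_n}\to\infty$ in probability if $l_n\to\infty$ slowly enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:power}]
(i) As $H>0$ away from the origin, $\mu_n\to0$. The shift adds to $n^{3/2}T_n(\lambda)$ the sum of $1_{\{X_i<X_j+\mu_n\}}-1_{\{X_i<X_j\}}$ over $i\leq[n\min(\lambda,\tau)]$ and $j>[n\max(\lambda,\tau)]$. In the Hoeffding decomposition of this kernel, the constant term is $H(\mu_n)/2$, and it yields the drift. The linear terms are uniformly negligible by \eqref{eq:diff}, with $G_1=F(\cdot\pm\mu_n)$ and $G_2=F$. The degenerate term $g_{\mu_n}-g_0$ is covered by Proposition~\ref{prop:deg}, with $I=[1,n\tau]$ and $J=(n\tau,n]$.

(ii) Fix $k\geq0$, and put $D=\tilde X^{[k,\infty)}$ and $\Gamma(x)=E\sgn(x+\tilde X^{[0,k)})$. The function $\Gamma$ is odd and nondecreasing, and $H(x)=E\Gamma(x+D)$ for $x\geq0$. If $\alpha,\beta$ are independent copies of $|D|$, then
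\[
 2E[\Gamma(\alpha)H(\alpha)]=E[\Gamma(\alpha)\Gamma(\alpha+\beta)]
 +\tfrac12E[(\Gamma(\alpha)-\Gamma(\beta))\Gamma(\alpha-\beta)]\geq E\Gamma(\alpha)^2 .
\]
Hence $\|\Gamma(D)\|_2\leq2\|H(D)\|_2$. The conditional means of $\Gamma(D)$ given $(\epsilon_s)$ and given $(\epsilon_s')$ are centered and independent. They have the same norm, and the first one equals $2E[U_0|\F_{-k}]$. Since $H(x)\leq2|x|\int f^2$, we obtain
\[
 \|E[U_0|\F_{-k}]\|_2^2\leq\tfrac18E\Gamma(D)^2\leq\tfrac12EH(D)^2\leq\sum_{j\geq k}y_j^2,
 \qquad y_j=2a_j\sqrt{\Var\epsilon_0}\int f^2 .
\]
The left side is $\sum_{j\geq k}p_j^2$, where $p_j=\|E[U_0|\F_{-j}]-E[U_0|\F_{-j-1}]\|_2$. If $y_j=0$, then $p_j=0$, and we omit such indices. As $1/y_j$ is nondecreasing, summation by parts gives $\sum p_j^2/y_j\leq\sum y_j$. By the Cauchy--Schwarz inequality, $\sum p_j\leq\sum y_j$. Finally, $\Cov(U_0,U_k)\leq\sum_jp_jp_{j+k}$ for $k\geq0$, so that $\sigma_1\leq\sum p_j\leq2\sigma_2\int f^2$.
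\end{proof}

\section{Appendix: Results from the Literature}
For the reader's convenience, we state the three results on dependent variables and maxima that were quoted above.

\begin{lemma}[L\'evy's inequality; Proposition 2.3 in \cite{LT}]\label{lem:Levy}
If $\zeta_1,\ldots,\zeta_p$ are independent and symmetric, then for $x>0$
\[
 P\Big(\max_{k\leq p}|\zeta_1+\ldots+\zeta_k|>x\Big)\leq2P(|\zeta_1+\ldots+\zeta_p|>x).
\]
\end{lemma}

\begin{lemma}[\cite{EPW}]\label{lem:EPW}
Two bounded, coordinatewise nondecreasing functions of finitely many independent real random variables have nonnegative covariance.
\end{lemma}

If all $a_j\geq0$, we apply this lemma to the truncated series and pass to the limit, using the continuity of $F$. This gives $\Cov(F(X_0),F(X_k))\geq0$.

\begin{theorem}[\cite{Ha}, \cite{DMV}]\label{th:Hannan}
Let $Z_t=\phi(\epsilon_t,\epsilon_{t-1},\ldots)$ be centered and square integrable, with $\sum_{j\geq0}\|E[Z_j|\F_0]-E[Z_j|\F_{-1}]\|_2<\infty$. Then $n^{-1/2}\sum_{t=1}^{[n\cdot]}Z_t$ converges in distribution in $D[0,1]$ to $\sigma W$, where $\sigma^2=\sum_{k\in\Z}\Cov(Z_0,Z_k)\geq0$.
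\end{theorem}

\end{document}
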